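# A Randomized Iteration Method for a System of Equilibrium Problems with Approximate Data, and Its Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized method is given for a solvable system of $N\ge2$ monotone equilibrium problems in a Hilbert space. The bifunctions may be known only through monotone approximations with error $h\ge0$. If there is a solution of norm at most $R$ and $4\sqrt{hR}\le\varepsilon\le R$, the method makes all $N$ resolvent residuals $O(\varepsilon)$ with an expected number
$$O\big(N(R/\varepsilon)^{2/3}+\sqrt N\,R^2/\varepsilon^2+NhR^3/\varepsilon^4\big)$$
of evaluations of single resolvents with unit parameter. Its outputs converge strongly to the solution of least norm as $\varepsilon\to0$. In infinite dimension, for small $\varepsilon/R$ and $h/R$, no randomized method using such evaluations improves this worst-case count by more than a power of $\log(R/\varepsilon)$, and none guarantees a residual below a constant multiple of $\sqrt{hR}$. The results are applied to systems of variational inequalities.

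## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $N\ge2$. Given $F_1,\dots,F_N:C\times C\to\mathbf R$, we seek a point of
$$S=\bigcap_{i=1}^N\mathrm{EP}(F_i),\qquad \mathrm{EP}(F_i)=\{z\in C:F_i(z,v)\ge0\ \ \forall v\in C\}.\tag{1.1}$$
The set $S$ is supposed nonempty, and each $F_i$ obeys the usual hypotheses [2, 3].

*Condition 1.* For all $u,v,z\in C$:

(A1) $F(u,u)=0$;

(A2) $F(u,v)+F(v,u)\le0$;

(A3) $F(u,\cdot)$ is convex and lower semicontinuous;

(A4) $\limsup_{t\downarrow0}F((1-t)u+tz,v)\le F(u,v)$.

The resolvent $T_ix$ is the point $z\in C$ with $F_i(z,v)+\langle z-x,v-z\rangle\ge0$ for all $v\in C$. We write $u^*$ for the element of $S$ of least norm. Accuracy is measured by the largest residual
$$r(x)=\max_{i\le N}\|x-T_ix\|,\tag{1.2}$$
which vanishes exactly on $S$.

*Definition 1.1.* Let $h\ge0$, and let $g$ be a positive function that is bounded on bounded sets. An *$h$-approximation* of the system consists of bifunctions $F_i^h$ satisfying Condition 1 and
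$$|F_i^h(u,v)-F_i(u,v)|\le h\,g(\|u\|)\,\|u-v\|,\qquad u,v\in C.\tag{1.3}$$
Their resolvents are denoted by $T_i^h$. The approximate system need not be solvable.

*Definition 1.2.* A *call* is the evaluation of one $T_i^h$ at one point. A *method* chooses each call, and finally its output, as a measurable function of a random seed and the earlier answers. It may know $C$ and all numerical parameters. Only calls are counted.

Kim and Buong [1] studied the iteration
$$x_{n+1}=x_n-\beta_n\Big[\sum_{i=1}^N(x_n-T_i^{h_n}x_n)+\alpha_nx_n\Big].\tag{1.4}$$
Their Theorems 2.8 and 2.9 give $x_n\to u^*$ for exact and approximate data, under conditions that force $\beta_n=O(\alpha_n)$ and $h_n=o(\alpha_n^3)$. No rate is stated. The regularized solutions tracked by (1.4) have residual $O(\sqrt{\alpha_n})$, so that analysis associates accuracy $\varepsilon$ with data error $o(\varepsilon^6)$. Strong convergence of related schemes under other conditions is proved in [3–5].

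For one problem with exact data and $\|u^*\|\le R$, the optimal deterministic number of calls has order $R/\varepsilon$ [6, 7]. For a system, repeatedly finding and applying a resolvent with residual above $\varepsilon$ takes $O(NR^2/\varepsilon^2)$ calls. Finite-sum methods [8, 9] control the mean $\bar Ax=N^{-1}\sum_i(x-T_ix)$, whose terms can cancel. Converting their guarantees through $r(x)^2\le N\|\bar Ax\|\,\|x-u^*\|$ gives no better count. For the maximum of $N$ convex Lipschitz functions, Carmon et al. [10] found the optimal leading term $N\varepsilon^{-2/3}$, up to logarithms. Their algorithm does not apply to (1.2), because the residuals need not be convex.

In this paper, (1.4) is replaced by a randomized method whose outputs converge strongly to $u^*$ under the same hypotheses on the system (Theorem 2.7). For $g\equiv1$, $\|u^*\|\le R$ and $4\sqrt{hR}\le\varepsilon\le R$, it attains $r=O(\varepsilon)$ with an expected number of calls of order at most
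$$N\Big(\frac R\varepsilon\Big)^{2/3}+\sqrt N\,\frac{R^2}{\varepsilon^2}+N\,\frac{hR^3}{\varepsilon^4}\tag{1.5}$$
(Theorem 2.8). For infinite-dimensional $H$ and small $\varepsilon/R$ and $h/R$, we also prove three converse statements.

- Every randomized method needs each term of (1.5), the last two up to powers of $\log(R/\varepsilon)$.
- No number of calls guarantees accuracy better than order $\sqrt{hR}$.
- Iteration (1.4) needs order $NR^2/\varepsilon^2$ calls in the worst case, even for exact data and for any choice of parameters.

Thus, up to logarithms, data errors below $\varepsilon^2/(R\sqrt N)$ cost nothing. Larger errors raise the cost toward $NR^2/\varepsilon^2$, and beyond order $\varepsilon^2/R$ the task is impossible. We do not close the logarithmic gap or optimize constants. As in (1.4), the resolvent parameter is fixed at one.

Several ingredients are borrowed. The method uses Clarkson's reweighting of violated constraints [11], online projected gradient steps [12], a perturbation in the spirit of Minty's lemma, and Haugazeau's projection step (see [13]). The lower bounds use chains distributed among the components [10, 14] and a reduction to zero-respecting strategies [15]. In particular, the chain giving the exponent $2/3$ is adapted from [10].

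## 2. Main Results

We first collect the known facts that will be used.

**Lemma 2.1** (see [3]). *If $F$ satisfies Condition 1, its resolvent $T$ is single-valued, defined on all of $H$, and firmly nonexpansive. Equivalently, $A=\mathrm{Id}-T$ satisfies*
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2.\tag{2.1}$$
*The fixed point set of $T$ is $\mathrm{EP}(F)$, which is closed and convex.*

**Lemma 2.2** (see [1, Lemma 2.3]). *For an $h$-approximation, $\|T_i^hx-T_ix\|\le h\,g(\|T_ix\|)$ for all $x\in H$.*

**Lemma 2.3** (see [16]). (i) *If $T:H\to H$ is nonexpansive, $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $Tx=x$.*

(ii) (Kirszbraun) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

We now describe the method. Its inputs are $0<\varepsilon\le R$ and $\tau\in[N^{-1/2},1]$. Put
$$t=\min\{R/\varepsilon,\ \tau^{-3/4}\},\qquad \rho=t\varepsilon,\qquad M=\lceil t^{2/3}\rceil,\qquad \delta^2=\tau\varepsilon^2 .$$
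Then
$$\delta\le\varepsilon\le\rho\le R,\qquad \tau t\le1,\qquad \tau t^2\le M,\qquad t^2\le M^3,\qquad t^2\le N^{3/4}.\tag{2.2}$$
Write $A_i=\mathrm{Id}-T_i^h$.

**States.** Fix a center $x$, and let $\mathbb B$ be the closed ball of radius $2\rho$ about $x$. A *state* is a pair $(v,\Sigma)\in H\times[0,\infty)$. It is *terminal* if $v\notin\mathbb B$ or $\Sigma>\rho^2$. For a terminal state, the set
$$D=\{p:\|v-p\|^2+\Sigma\le\|x-p\|^2\}\tag{2.3}$$
is a closed half-space or is empty. All its points are farther than $\rho$ from $x$.

**Corrections.** Each index $i$ carries a point $y_i\in\mathbb B$. The *correction for $i$* from the state $(v,\Sigma)$ starts with $z=v$, $m=0$, and computes
$$q=z+\tau(y_i-z),\qquad b=A_iq,\qquad \sigma=\|b\|^2+2\langle b,z-q\rangle.\tag{2.4}$$
If $\sigma\le\delta^2$, it *accepts* and returns $(z_i,b_i,m_i)=(z,b,m)$. Otherwise it *rejects*: it replaces $z$ by $z-b$ and $m$ by $m+1$, produces the auxiliary state $(z,\Sigma+m\delta^2/2)$, and repeats (2.4).

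After acceptance, to *move along $i$* is to replace $(v,\Sigma)$ by
$$\Big(\frac{v+z_i}2,\ \ \Sigma+\frac{m_i\delta^2+\|z_i-v\|^2}4\Big).\tag{2.5}$$

**Trials.** A *trial* starts with $(v,\Sigma)=(x,0)$, all $y_i=x$, and all weights $w_i=1$. For the current weights, put
$$W=\sum_iw_i,\qquad \pi_i=\frac1{2N}+\frac{w_i}{2W}.$$
Each step of the trial is one of the following.

- With probability $1-1/N$, make a *single step*. Draw $i$ from $\pi$, run its correction, and move along $i$.
- With probability $1/N$, make a *sweep*. Run all $N$ corrections from the current state. If some $\|z_i-v\|>M\varepsilon$, move along the first such $i$. Otherwise *record* $v$, replace every $y_i$ by $P_{\mathbb B}(y_i-b_i/\tau)$, and multiply $w_i$ by $N^{1/4}$ for each $i$ with $\|z_i-v\|>\varepsilon$.

As soon as a terminal state is produced, auxiliary or not, the trial stops and returns its set (2.3). Otherwise it stops after $M$ records. In that case it is *void* if some $w_i>N^{100}$; if not, it returns the mean of the recorded points.

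**The outer iteration.** Put $x_0=0$. Run independent trials with center $x_k$ until one is not void. If it returns a point, that point is the output $\hat u$. If it returns a set $D_k$, let
$$x_{k+1}=\text{the point of least norm in }D_k\cap\{p:\langle p-x_k,x_k\rangle\ge0\}.\tag{2.6}$$
If this intersection is empty or $\|x_{k+1}\|>R$, stop with $\hat u=0$.

**Lemma 2.4.** *A trial makes at most $12MN+48\rho^2/\delta^2$ calls in expectation, and is void with probability at most $1/2$.*

*Proof.* A sweep followed by a move increases $\Sigma$ by more than $M^2\varepsilon^2/4\ge\rho^2/(4M)$. Hence there are at most $4M+M+1\le6M$ sweeps. Each step is a sweep with conditional probability $1/N$, so the expected number of steps is at most $6MN$.

Before a step, let $m_i$ be the number of rejections that the correction for $i$ would make until it accepts or reaches a terminal state. Then $m_i\delta^2\le2\rho^2+\delta^2\le3\rho^2$. Put $\chi_i=1$ if the correction would accept with $\|z_i-v\|>\varepsilon$, and $\chi_i=0$ otherwise.

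A single step with index $i$ that does not end the trial increases $\Sigma$ by at least $(\delta^2m_i+\varepsilon^2\chi_i)/4$. The sum of $\delta^2m_i+\varepsilon^2\chi_i$ over all single steps, including a possible final one, is therefore at most $4\rho^2+4\rho^2$. A step is single with probability at least $1/2$, so conditioning gives
$$\mathbb E\sum_{\text{steps}}\sum_i\pi_i(\delta^2m_i+\varepsilon^2\chi_i)\le16\rho^2.\tag{2.7}$$
The conditional expected number of calls in a step is at most
$$\frac1N\sum_i(1+m_i)+\sum_i\pi_i(1+m_i)\le2+3\sum_i\pi_im_i .$$
Together with (2.7), this proves the first assertion.

Only sweeps change $W$. A sweep increases $\ln W$ by at most $N^{1/4}\sum_iw_i\chi_i/W\le2N^{1/4}\sum_i\pi_i\chi_i$. By (2.7) and (2.2), the final weight satisfies
$$\mathbb E\ln(W/N)\le32N^{-3/4}t^2\le32.$$
In a void trial, $\ln(W/N)>99\ln2>64$. Markov's inequality finishes the proof. □

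**Lemma 2.5.** *A point $\hat u$ returned by a trial lies in $\mathbb B$ and satisfies $\max_i\|A_i\hat u\|\le821\varepsilon$.*

*Proof.* The recorded points $v_1,\dots,v_M$ lie in $\mathbb B$, and so does their mean $\hat u$. Fix $i$. Let $z_k,q_k,b_k,y_k,\sigma_k$ be the accepted data for this index at the $k$th record.

We have $\|z_k-v_k\|\le M\varepsilon$ for all $k$. Since $w_i\le N^{100}$, we have $\|z_k-v_k\|\le\varepsilon$ with at most $400$ exceptions. Hence
$$\Big\|\frac1M\sum_kz_k-\hat u\Big\|\le401\varepsilon.\tag{2.8}$$
Also $\|q_k-z_k\|\le4\tau\rho\le4\varepsilon$. Acceptance gives $\|b_k\|^2\le\varepsilon^2+8\varepsilon\|b_k\|$, so $\|b_k\|\le9\varepsilon$.

From $\|y_{k+1}-\hat u\|\le\|y_k-b_k/\tau-\hat u\|$ and $z_k-q_k=\tau(z_k-y_k)$, we obtain
$$2\langle b_k,z_k-\hat u\rangle\le\frac{\sigma_k}\tau+\tau\big(\|y_k-\hat u\|^2-\|y_{k+1}-\hat u\|^2\big).$$
Summation gives
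$$\frac2M\sum_k\langle b_k,z_k-\hat u\rangle\le\varepsilon^2+\frac{4\tau\rho^2}M\le5\varepsilon^2.\tag{2.9}$$
Put $e=A_i\hat u$. By (2.1) and Young's inequality,
$$\|e\|^2-18\varepsilon\|e\|\le\|b_k-e\|^2\le2\langle b_k-e,z_k-\hat u\rangle+\|q_k-z_k\|^2 .$$
Averaging and using (2.8) and (2.9), we get $\|e\|^2\le820\varepsilon\|e\|+21\varepsilon^2$. Thus $\|e\|\le821\varepsilon$. □

**Theorem 2.6.** (i) *The method stops almost surely. Its expected number of calls is at most*
$$96N\Big(\frac R\varepsilon\Big)^{2/3}+\Big(96N\tau+\frac{192}\tau\Big)\frac{R^2}{\varepsilon^2}.\tag{2.10}$$

(ii) *Put $\eta=h\,g(\|u^*\|)$, and suppose that*
$$\|u^*\|\le R,\qquad 4\eta\,(2\rho+\|u^*\|+\eta)\le\tau\varepsilon^2.\tag{2.11}$$
*Then every possible output satisfies*
$$\|\hat u\|\le\|u^*\|+2\rho,\qquad r(\hat u)\le821\varepsilon+h\sup\{g(s):0\le s\le2\|u^*\|+2\rho\}.\tag{2.12}$$

*Proof.* (i) By (2.6),
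$$\|x_{k+1}\|^2\ge\|x_k\|^2+\|x_{k+1}-x_k\|^2\ge\|x_k\|^2+\rho^2.$$
So at most $2R^2/\rho^2$ centers are used. By Lemma 2.4, each costs at most $24MN+96\rho^2/\delta^2$ calls in expectation. Now use $M\le2t^{2/3}$ and $t^{-4/3}\le(\varepsilon/R)^{4/3}+\tau$.

(ii) We prove by induction that $\langle u^*-x_k,x_k\rangle\ge0$. This holds for $k=0$, and it implies
$$\|x_k\|^2+\|x_k-u^*\|^2\le\|u^*\|^2.\tag{2.13}$$
Consider a rejection in a trial with center $x_k$. Put $e=A_iu^*$, so that $\|e\|\le\eta$ by Lemma 2.2. Inequality (2.1) says that $\|q-u^*-2(b-e)\|\le\|q-u^*\|$. It also gives
$$\langle b,q-u^*\rangle\ge\|b\|^2+\langle e,q-u^*-2(b-e)\rangle-\|e\|^2\ge\|b\|^2-\eta(\|q-u^*\|+\eta).$$
Since $q\in\mathbb B$, (2.11) and (2.13) show that the subtracted term is at most $\delta^2/4$. Therefore
$$\|z-b-u^*\|^2\le\|z-u^*\|^2-\sigma+\delta^2/2\le\|z-u^*\|^2-\delta^2/2 .$$
This inequality, together with the parallelogram law for the moves (2.5), shows that every state satisfies
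$$\|v-u^*\|^2+\Sigma\le\|x_k-u^*\|^2.$$
Thus $u^*$ belongs to the intersection in (2.6), and the characterization of the projection completes the induction.

In particular, the exceptional output $0$ never occurs, and $\hat u$ is returned by a trial. By (2.13), both $\|\hat u\|$ and $\|\hat u-u^*\|$ are at most $\|u^*\|+2\rho$. Hence $\|T_i\hat u\|\le2\|u^*\|+2\rho$, and Lemmas 2.2 and 2.5 give (2.12). □

**Theorem 2.7.** *Let $\hat u_j$ be the output for inputs $\varepsilon_j,R_j,\tau_j$ and an $h_j$-approximation, with $g$ fixed. Suppose that $\varepsilon_j\to0$ and that (2.11) holds for all large $j$. Then $\hat u_j\to u^*$ strongly, almost surely. The hypothesis on (2.11) is satisfied whenever $R_j\to\infty$ and $h_j=o(\varepsilon_j^2)$.*

*Proof.* We have $\rho_j\le N^{3/8}\varepsilon_j\to0$ and $\tau_j\ge N^{-1/2}$. This proves the last assertion. Condition (2.11) forces $h_j\to0$.

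Almost surely all runs stop. Then (2.12) gives $r(\hat u_j)\to0$ and $\limsup\|\hat u_j\|\le\|u^*\|$. By Lemma 2.3(i), every weak cluster point belongs to $S$. Its norm is at most $\|u^*\|$, so it equals $u^*$. Hence $\hat u_j\rightharpoonup u^*$ and $\|\hat u_j\|\to\|u^*\|$, which gives strong convergence. □

**Theorem 2.8.** *Suppose that $\|u^*\|\le R$, $g\le1$ on $[0,4R]$, and $4\sqrt{hR}\le\varepsilon\le R$ with $\varepsilon>0$. Choose $\tau=\max\{N^{-1/2},16hR/\varepsilon^2\}$. Then (2.11) holds, every output satisfies $r(\hat u)\le822\varepsilon$, and the expected number of calls is at most*
$$96N\Big(\frac R\varepsilon\Big)^{2/3}+288\sqrt N\,\frac{R^2}{\varepsilon^2}+1536\,N\frac{hR^3}{\varepsilon^4}.\tag{2.14}$$

*Proof.* We have $\tau\le1$ and $\eta\le h\le\varepsilon\le R$. Hence $4\eta(2\rho+\|u^*\|+\eta)\le16hR\le\tau\varepsilon^2$. Apply Theorem 2.6. □

We turn to lower bounds. For the rest of this section, $H$ is infinite-dimensional, $C=H$, $g\equiv1$, $R>0$, and $0\le h\le R/3200$. An *admissible instance* is a system with $\|u^*\|\le R$, together with an $h$-approximation, in which every bifunction has the form $\langle Bu,v-u\rangle$ with $B:H\to H$ monotone and Lipschitz continuous.

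Fix $n\ge1$ and put
$$\varsigma=\frac{R^2}{16n}+\frac{hR}2 .\tag{2.15}$$
For finite sets $L\subset J$, we regard $\mathbf R^L$ as a coordinate subspace of $\mathbf R^J$.

*Definition 2.9.* A *model with gap* $\gamma>0$ consists of fixed finite sets $L\subset J$ and a random choice, from finitely many possibilities, of nonexpansive maps $U_1,\dots,U_N:\mathbf R^L\to\mathbf R^J$ and a point $p\in\mathbf R^J$, with the following properties.

(M1) $\|p\|\le R/2$, and $\|U_i\xi-p\|^2\le\|\xi-p\|^2+\varsigma$ for all $i$ and $\xi\in\mathbf R^L$.

(M2) $\max_i\|\xi-U_i\xi\|\ge\gamma$ for all $\xi\in\mathbf R^L$.

(M3) Every zero-respecting strategy making $n$ queries $(i,\xi)\mapsto U_i\xi$ receives only answers in $\mathbf R^L$ with probability at least $3/4$.

A strategy may be adaptive and randomized. It is *zero-respecting* if each query is supported in the union of the supports of the earlier answers. It is stopped if an answer leaves $\mathbf R^L$.

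**Lemma 2.10.** *If a model with gap $\gamma$ exists, then for every method making at most $n$ calls there is an admissible instance on which the output satisfies $r\ge\gamma/20-h$ with probability at least $1/2$.*

*Proof.* *Step 1: absorbing $\varsigma$.* Enlarge $J$ to $J'$ by adding coordinates $\zeta_0,\dots,\zeta_{n+1}$. Enlarge $L$ to $L'$ by adding only $\zeta_1,\dots,\zeta_n$. With $\omega=R/(2\sqrt{n+1})$, define
$$U_i'(\xi,\zeta)=(U_i\xi;\ 0;\ \omega,\zeta_1,\dots,\zeta_n),$$
$$p'=(p;\ R/2;\ \omega,\dots,\omega),\qquad p''=(p;\ R/2-h;\ \omega,\dots,\omega).$$
The maps $U_i'$ are nonexpansive on $\mathbf R^{L'}$, and $\|p'\|,\|p''\|\le R$. For $v\in\mathbf R^{L'}$, (M1) gives
$$\|U_i'v-p''\|^2-\|v-p'\|^2\le\varsigma-hR+h^2-\omega^2\le-\frac{R^2}{16n}.\tag{2.16}$$

*Step 2: the instance.* Choose $\lambda>0$ so small that $\lambda'=\lambda\sqrt{|J'|}$ satisfies $\lambda'\le\gamma/5$ and $6R\lambda'+\lambda'^2\le R^2/(16n)$. Fix $d$ orthonormal vectors in $H$, where $d$ will be large. Assign distinct ones to the labels in $J'$ uniformly at random. This defines a linear isometry $E:\mathbf R^{J'}\to H$.

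Let $P$ be the projection onto the ball of radius $2R$ about $0$. Obtain $\Pi x$ from $E^*Px$ by applying $s\mapsto\operatorname{sign}(s)(|s|-\lambda)_+$ to each coordinate. Then $\Pi$ is nonexpansive and $\|\Pi x-E^*Px\|\le\lambda'$.

Put $\mathcal V=\{x:\Pi x\in\mathbf R^{L'}\}$. This set does not contain $Ep'$. Since $\|Px-Ep'\|\le3R$, (2.16) yields
$$\|U_i'\Pi x-p''\|\le\|Px-Ep'\|\le\|x-Ep'\|,\qquad x\in\mathcal V.\tag{2.17}$$
By Lemma 2.3(ii), there are nonexpansive maps $V_i:H\to H$ with $V_i=EU_i'\Pi$ on $\mathcal V$ and $V_iEp'=Ep''$.

The map $T_i^h=\frac34\mathrm{Id}+\frac14V_i$ is firmly nonexpansive. By the contraction principle, it is bijective with Lipschitz inverse. Thus $B_i^h=(T_i^h)^{-1}-\mathrm{Id}$ is monotone and Lipschitz, and $T_i^h$ is the resolvent of $\langle B_i^hu,v-u\rangle$.

At $E(3p'+p'')/4$, every $B_i^h$ takes the value $e=E(p'-p'')/4$, of norm $h/4$. Taking $B_i=B_i^h-e$ as the exact data gives an admissible instance.

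*Step 3: the residual on $\mathcal V$.* Let $x\in\mathcal V$ and $\beta=\max_i\|x-V_ix\|$. We have $\langle x-Px,Px-Ep'\rangle\ge R\|x-Px\|$. The Cauchy–Schwarz inequality and (2.17) therefore give
$$\|Px-Ep'\|+\tfrac13\|x-Px\|\le\|x-Ep'\|\le\beta+h+\|Px-Ep'\|.$$
So $\|x-Px\|\le3(\beta+h)$. By (M2),
$$\gamma\le\max_i\|\Pi x-U_i'\Pi x\|\le\lambda'+\|Px-x\|+\beta\le\gamma/5+4\beta+3h.$$
Lemma 2.2, with error $h/4$, now gives $r(x)\ge(\beta-h)/4\ge\gamma/20-h$.

*Step 4: the output lies in $\mathcal V$.* Simulate the method as follows. At a call $(i,x)$, let $v$ be $\Pi x$ with all unrevealed coordinates set to zero, and answer $\frac34x+\frac14EU_i'v$. A label is *revealed* once it has appeared in the support of some $U_i'v$.

This simulation is a zero-respecting strategy for the model. After $k$ calls, the revealed additional coordinates are among $\zeta_1,\dots,\zeta_k$. By (M3), all revealed labels lie in $L'$ with probability at least $3/4$.

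The simulation uses $E$ only on revealed labels. Conditionally on its history, the vector assigned to an unrevealed label is uniform among at least $d-|J'|$ candidates. At most $4R^2/\lambda^2$ candidates have inner product with $Px$ exceeding $\lambda$ in absolute value. So the probability that $\Pi x$ has a nonzero unrevealed coordinate, at some query or at the output, is at most
$$\frac{4(n+1)|J'|R^2}{\lambda^2(d-|J'|)}.$$
For large $d$ this is at most $1/4$.

With probability at least $1/2$, the simulation therefore coincides with the true run and the output lies in $\mathcal V$. Averaging over the finitely many instances proves the lemma. □

The next lemma supplies the models. A chain of coordinates must be discovered one link at a time, and each link belongs to a secret index. Further secret indices prevent the chain from decreasing gradually to zero. They are hidden among decoys, whose inconsistency is covered by $\varsigma$.

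**Lemma 2.11.** *Let $\ell\ge0$ and $K$ be integers with $N\ge\ell+3$ and $K\ge32(\ell+2)n/N$. Put $a=R/(2\sqrt{(\ell+1)K})$.*

(i) *If $\ell=0$, there is a model with gap $a/(3K)$.*

(ii) *If $\ell\ge1$, $K=2^\ell$ and $\alpha:=\sqrt\varsigma/a\le1/4$, there is a model with gap $a\sqrt\alpha/(6(\ell+2))$.*

*Proof.* *Step 1: construction.* We use $\ell+2$ classes of subintervals of $(0,K]$.

- Two *link classes* consist of the intervals $(k-1,k]$ with $k$ even and with $k$ odd.
- For $0\le l<\ell$, a *guard class* consists of the intervals $(j2^l,(j+1)2^l]$.

Intervals in different classes are regarded as different. Assign to the classes disjoint groups of
$$\nu=\Big\lfloor\frac{N-1}{\ell+2}\Big\rfloor\ge\frac N{2(\ell+2)}$$
indices from $\{1,\dots,N-1\}$. For each interval $I$, independently draw a secret index $i(I)$ uniformly from its group.

The coordinates are $\theta_1,\dots,\theta_K$ and, for each guard interval $I$, a coordinate $s_I$ and a list $y^{I,i}$ of $|I|$ coordinates for every $i$ in its group. The set $L$ omits only $\theta_K$. We write $\theta_0$ for the constant $a$, and $\mathbf e[\cdot]$ for coordinate vectors, with $\mathbf e[\theta_0]=0$.

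The point $p$ has value $a$ at every $\theta_k$ and throughout the lists $y^{I,i(I)}$, and is zero elsewhere. Thus $\|p\|^2=(\ell+1)Ka^2=R^2/4$. Define
$$X=\{a\ge\theta_1\ge\dots\ge\theta_K\ge0,\ \text{all list entries}\ge0\},$$
$$Q=\{\xi\in X:\ s_I=0\text{ and }y_j^{I,i(I)}\ge\theta_{k'}\text{ for all guard intervals }I=(k,k']\text{ and all }j\}.$$
Both sets are preserved by setting $\theta_{\kappa+1},\dots,\theta_K$ to zero. Hence $P_X$ and $P_Q$ preserve the vanishing of these coordinates.

Put $U_N=P_Q$, and let unused indices act as the identity. For $i$ in a link group, $U_i$ exchanges $\theta_{k-1}$ and $\theta_k$ for each link with secret $i$; for $k=1$, it sets $\theta_1=a$. These maps are nonexpansive and fix $p$.

Given a number $c_0$ and a list of coordinates $z_1,\dots,z_m$, put
$$c_j=\min\{c_{j-1},z_j\},\qquad \Phi(c_0;z)=\sum_{j=1}^m(c_j-c_{j-1})\,\mathbf e[z_j].$$
Let $I=(k,k']$ be a guard interval, let $i$ be in its group, and write $y=y^{I,i}$. We define $Z_{I,i}$ on $X$. If $i\ne i(I)$, put $u=\theta_k-\theta_{k'}$ and
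$$Z_{I,i}=\Phi(\alpha u;y)+2\alpha^2u\,\mathbf e[\theta_k].\tag{2.18}$$
If $i=i(I)$, put
$$\mu=\min\{y_1,\dots,y_{|I|},\theta_{k'}\},\qquad u=\theta_k-\mu,\qquad v=\theta_{k'}-\mu,\qquad w=\min\{\mu,u\},$$
$$f=\alpha u+2\alpha^2v\ge0,\qquad \phi=2\alpha^2u+\alpha w,$$
$$Z_{I,i}=\Phi(\mu+f;\,y,\theta_{k'})+\phi\,\mathbf e[\theta_k]+(s_I-\sqrt\alpha\,w)\,\mathbf e[s_I].\tag{2.19}$$
Finally, put $U_i=(\mathrm{Id}-\frac12\sum_IZ_{I,i})\circ P_X$, summing over the class of $i$. Each $Z_{I,i}$ vanishes at $p$.

*Step 2: nonexpansiveness and (M1).* Let $\Delta$ denote the increment between two points of $X$. We claim that
$$2\langle\Delta Z_{I,i},\Delta\xi\rangle-\|\Delta Z_{I,i}\|^2\ge2\alpha^2\big((\Delta\theta_k)^2-(\Delta\theta_{k'})^2\big).\tag{2.20}$$
Sorting two numbers is nonexpansive, and $z_j-(c_j-c_{j-1})=\max\{c_{j-1},z_j\}$. Summing the resulting inequalities over $j$ gives
$$2\langle\Delta\Phi,\Delta\xi\rangle-\|\Delta\Phi\|^2\ge(\Delta c_m)^2-(\Delta c_0)^2.\tag{2.21}$$

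In case (2.18), the left side of (2.20) is therefore at least
$$4\alpha^2\Delta u\,\Delta\theta_k-(\alpha^2+4\alpha^4)(\Delta u)^2.$$
The identity $2\Delta u\,\Delta\theta_k=(\Delta u)^2+(\Delta\theta_k)^2-(\Delta\theta_{k'})^2$ and $\alpha\le1/4$ prove the claim.

In case (2.19), the last running minimum is $\mu$. By (2.21), the left side of (2.20) is at least
$$2\Delta\phi\,\Delta\theta_k-2\Delta\mu\,\Delta f-(\Delta f)^2-(\Delta\phi)^2-\alpha(\Delta w)^2.\tag{2.22}$$
The quantities $\mu-w$ and $u-w$ are nonnegative with product zero. Hence $\Delta(\mu-w)\,\Delta(u-w)\le0$, that is,
$$\Delta w\,\Delta\theta_k-\Delta\mu\,\Delta u\ge(\Delta w)^2.$$
Using also $\theta_k=\mu+u$ and $\theta_{k'}=\mu+v$, we find that the first two terms of (2.22) total at least
$$2\alpha^2\big((\Delta u)^2+(\Delta v)^2+(\Delta\theta_k)^2-(\Delta\theta_{k'})^2\big)+2\alpha(\Delta w)^2.$$
Since $\alpha\le1/4$,
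$$(\Delta f)^2\le\tfrac54\alpha^2\big((\Delta u)^2+(\Delta v)^2\big),\qquad(\Delta\phi)^2\le\tfrac12\alpha^2(\Delta u)^2+\alpha(\Delta w)^2.$$
This proves (2.20).

Within a class, each coordinate occurs in at most two of the $Z_{I,i}$, so $\|\sum_I\Delta Z_{I,i}\|^2\le2\sum_I\|\Delta Z_{I,i}\|^2$. The right sides of (2.20) telescope. Thus, on $X$,
$$\|\Delta U_i\|^2\le\|\Delta\xi\|^2+\alpha^2(\Delta\theta_K)^2.$$
Since $P_X$ preserves $\mathbf R^L$, the map $U_i$ is nonexpansive on $\mathbf R^L$. Comparison with $p$ gives (M1), because $\alpha^2a^2=\varsigma$.

*Step 3: (M2).* Let $\xi\in\mathbf R^L$ have largest residual $\beta$. Then $P_Q\xi\in\mathbf R^L$ is within $\beta$ of $\xi$, so its residuals are at most $3\beta$. At $P_Q\xi$ we have $\theta_K=0$ and $\theta_{k-1}-\theta_k\le3\beta$ for all $k$. Hence $a\le3K\beta$, which is the gap in (i).

For (ii), put $b=6\beta/\sqrt\alpha$. On $Q$ we have $\mu=\theta_{k'}$ and $s_I=0$. The $s_I$ coordinate of the residual of $U_{i(I)}$ shows that
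$$\min\{\theta_{k'},\ \theta_k-\theta_{k'}\}\le b\quad\text{for every guard interval }(k,k'].\tag{2.23}$$
If $a>b$, let $j<K$ be the last index with $\theta_j>b$. Then $\theta_j\le b+3\beta\le2b$. The binary expansion of $j$ splits $(0,j]$ into at most $\ell$ guard intervals. By (2.23), $\theta$ drops by at most $b$ across each of them. In every case $a\le(\ell+2)b$, which is the gap in (ii).

*Step 4: (M3).* A referee keeps a frontier $\kappa$, initially $0$, and discloses the secrets of all intervals whose right endpoint is at most $\kappa$. An interval $I=(k,k']$ is *active* if $k\le\kappa<k'$.

A query with index $i$ is *charged* to $(I,i)$, where $I$ is the active interval of its class, if there is one. The $|I|$th query charged to $(I,i)$ is a *test*, at which the referee announces whether $i=i(I)$. If the answer is positive, or if this is the $\lceil\nu/2\rceil$th test of $I$, the frontier jumps to $k'$.

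While $\kappa<K$, the following two statements hold.

(a) All answers vanish at $\theta_j$ for $j>\kappa$. For guard intervals ending after $\kappa$, they vanish at $s_I$, and at $y_j^{I,i}$ whenever $j$ exceeds the number of queries charged to $(I,i)$.

(b) All answers are determined by the queries and the referee's announcements.

We verify both by induction. A zero-respecting query has the zeros listed in (a).

- For $U_N$, the answer is the projection onto $Q\cap\{\theta_j=0,\ j>\kappa\}$. This set involves only disclosed secrets. The lists of unfinished intervals are replaced by their positive parts.
- For a link index, the only undisclosed link that can act is $(\kappa,\kappa+1]$. If it belongs to this class, the test determines its effect, and a positive test advances the frontier.
- For a guard index, intervals with $k>\kappa$ contribute zero. Suppose the query is the $j$th charged to the active pair $(I,i)$. If $j>|I|$, it is already known that (2.18) applies. If $j\le|I|$, then $y_j=\dots=y_{|I|}=\theta_{k'}=s_I=0$. Hence $\mu=v=w=0$ and $c_j=0$. Formulas (2.18) and (2.19) then coincide, and they vanish at $s_I$, at $\theta_{k'}$, and beyond $y_j$.

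This proves (a) and (b).

By (b), conditionally on the strategy's seed and the announcements, the secret of an active interval is uniform among its untested indices. Each test is therefore positive with conditional probability at most $2/\nu$.

The sum of $|I|$ over all tests is at most $n$. So positive tests advance the frontier by at most $2n/\nu$ in expectation. Every other jump follows at least $\nu/2$ tests of its interval, so these jumps total at most $2n/\nu$. After $n$ queries, $\mathbb E\kappa\le4n/\nu\le K/4$. Thus $\kappa<K$ with probability at least $3/4$, and (a) gives (M3). □

**Theorem 2.12.** *There is an absolute constant $c_0>0$ with the following property. Let $H$ be infinite-dimensional, $n\ge N\ge2$, and $0\le h\le R/3200$. For every randomized method making at most $n$ calls, there is an admissible instance on which, with probability at least $1/2$, the output satisfies*
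$$r\ge c_0R\left[\Big(\frac Nn\Big)^{3/2}+\frac1{\ln^{3/2}(2n/N)}\Big(\frac N{n^2}+\frac{Nh}{nR}\Big)^{1/4}+\frac1{\sqrt n}+\sqrt{\frac hR}\,\right].\tag{2.24}$$

*Proof.* We exhibit three gaps.

First take $\mathbf R^J=\mathbf R^L=\mathbf R$, $p=0$, $U_1\equiv\sqrt\varsigma$, and $U_i\equiv-\sqrt\varsigma$ for $i>1$. This is a model with gap $\sqrt\varsigma$. It accounts for the last two terms of (2.24), and also for the first when $N=2$.

For $N\ge3$, Lemma 2.11(i) with $K=\lceil64n/N\rceil$ gives the gap $R/(6K^{3/2})$. This accounts for the first term.

Finally, let $\ell$ be the least positive integer with $K:=2^\ell\ge32(\ell+2)n/N$, and define $a$ as in Lemma 2.11. Then
$$\ell=O(\ln(2n/N)),\qquad K\le\frac{64(\ell+2)n}N,\qquad a\ge\frac{R\sqrt{N/n}}{16(\ell+2)}.$$
We claim that there is a model with gap at least $(a\sqrt\varsigma)^{1/2}/(6(\ell+2))$. If $\sqrt\varsigma>a/4$, the first model suffices. Otherwise $N\ge\ell+3$, because $N\le\ell+2$ would give $K\ge32n$ and $a\le\sqrt\varsigma$. Lemma 2.11(ii) then applies. This gap accounts for the second term.

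Let $\gamma$ be the largest of these gaps. Since $\gamma\ge\sqrt{hR/2}\ge40h$, Lemma 2.10 gives $r\ge\gamma/40$ with probability at least $1/2$. This proves (2.24). □

**Corollary 2.13.** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite-dimensional, $0<\varepsilon\le cR$, $0\le h\le R/3200$, and $\Lambda=\ln(2R/\varepsilon)$. Suppose a method makes at most $n$ calls and attains $r\le\varepsilon$ with probability greater than $1/2$ on every admissible instance. Then $\varepsilon\ge c\sqrt{hR}$ and*
$$n\ge c\left[N\Big(\frac R\varepsilon\Big)^{2/3}+\frac{\sqrt N\,R^2}{\Lambda^3\varepsilon^2}+\frac{NhR^3}{\Lambda^6\varepsilon^4}\right].\tag{2.25}$$

*Proof.* Take $c<c_0$. Theorem 2.12 with $N$ calls rules out $n\le N$. Hence $\varepsilon$ is at least the right side of (2.24), which gives the first assertion. If $n\ge N(R/\varepsilon)^4$, then (2.25) is immediate for small $c$. Otherwise $\ln(2n/N)\le4\Lambda$, and we solve for $n$ in each term of (2.24). □

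*Remark 2.14.* A method that is always accurate and makes at most $n$ calls in expectation can be stopped after $\lceil3n\rceil$ calls. It then succeeds with probability at least $2/3$. So Corollary 2.13 applies, with another constant, to guarantees of the kind in Theorem 2.8.

*Remark 2.15.* Suppose each step of a method evaluates all $N$ resolvents at one point, as (1.4) does. Use the one-dimensional model above in the proof of Lemma 2.10. A whole step still reveals only one new coordinate $\zeta_j$, so that proof applies with $n$ counting steps. For exact data, any starting point and any parameters, there is consequently an instance on which (1.4) has $r(x_n)\ge R/(160\sqrt n)$. Its worst-case cost is at least $NR^2/(160\varepsilon)^2$ calls.

## 3. Applications

Let $B_1,\dots,B_N:C\to H$ be monotone and hemicontinuous. Suppose the system
$$u\in C,\qquad\langle B_iu,v-u\rangle\ge0\quad\forall v\in C,\ i=1,\dots,N,\tag{3.1}$$
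has a solution of norm at most $R$. Suppose that only monotone hemicontinuous maps $B_i^h$ with $\|B_i^hu-B_iu\|\le h$ on $C$ are available. A call now solves one strongly monotone problem:
$$z\in C,\qquad\langle B_i^hz+z-x,v-z\rangle\ge0\quad\forall v\in C.\tag{3.2}$$

**Theorem 3.1.** *Let $\varepsilon>0$ and $4\sqrt{hR}\le\varepsilon\le R$. The method of Theorem 2.8 returns $\hat u$ with $r(\hat u)\le822\varepsilon$, and the expected number of problems (3.2) that it solves is at most (2.14). Along any sequence of such pairs $(\varepsilon,h)$ with $\varepsilon\to0$, the outputs converge strongly, almost surely, to the solution of (3.1) of least norm.*

*Proof.* The bifunctions $\langle B_iu,v-u\rangle$ and $\langle B_i^hu,v-u\rangle$ satisfy Condition 1, and (1.3) holds with $g\equiv1$. Apply Theorems 2.7 and 2.8. □

When $C=H$, problem (3.1) asks for a common zero, and (3.2) becomes $z+B_i^hz=x$.

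**Theorem 3.2.** *Let $C=H$ in Theorem 3.1. Then there are points $z_1,\dots,z_N$ with*
$$\|z_i-\hat u\|=\|B_iz_i\|\le822\varepsilon,\qquad i=1,\dots,N.\tag{3.3}$$
*Moreover, under the restrictions on $H$, $\varepsilon$ and $h$ in Corollary 2.13, its two lower bounds for attaining $r\le\varepsilon$ hold for this problem, even when all operators are Lipschitz continuous.*

*Proof.* Take $z_i=(\mathrm{Id}+B_i)^{-1}\hat u$, so that $B_iz_i=\hat u-z_i=\hat u-T_i\hat u$. The second assertion holds because every admissible instance is a common zero problem with Lipschitz continuous monotone operators. □
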